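# False Discovery Control for Networks of Quantile Associations under Arbitrary Joint Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie and Li test the conditional independence, given covariates, of all pairs among $p$ outcomes by applying the Benjamini–Hochberg (BH) procedure to $D\times D$ quantile contingency tables. Their false discovery theorem bounds the maximum degree of the network, and its proof treats pairwise independence as joint independence. We obtain a theorem with neither requirement. Fix any $D\ge3$ and any level $\alpha$, and let $\pi_0$ be the proportion of true nulls. Whatever the joint law of the outcomes, the false discovery proportion equals $\alpha\pi_0+o_p(1)$ whenever the number of reported edges lies between $p^{1-o(1)}$ and $o(p^2)$. Neither end of this range can be improved. A modified procedure, identical to BH on that range, asymptotically controls the false discovery rate with no condition on dependence, sparsity or signal strength. The results allow $\log p=o(n^{1/5})$ and general conditional quantile estimators.

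## 1. Introduction

An association network on $\boldsymbol Y=(Y_1,\dots,Y_p)'$ joins $i$ and $j$ when $Y_i$ and $Y_j$ are dependent given covariates $\boldsymbol X$. Xie and Li (2018) infer this network from sample quantile-based contingency (SQUAC) statistics. Their Theorem 3 states that the false discovery proportion (FDP) and rate (FDR) of a BH-type procedure tend to $\alpha$. It assumes $p\le cn^r$ and $d_p^2=o(c_p)$, where $d_p$ is the maximum degree and $c_p$ is the number of strong edges. (Numbering refers to the arXiv version.) The degree condition excludes a hub joined to a fixed fraction of the variables. The proof also uses an unstated assumption: in their Lemma 3, a variable independent of each of three others is taken to be independent of them jointly. We show that the theorem is false without such an assumption.

Related results also restrict the dependence. For correlation networks, Cai and Liu (2016) assume an elliptical-type fourth-moment identity and row sparsity. Liu (2013) and Liu and Shao (2014) limit the number of variables associated with any given one. For correlated two-sided Gaussian tests, BH can exceed its level (Dobriban, 2026), by a factor that is unbounded as $\alpha\to0$ (Lei, 2026). Shang and Guo (2026) give dimension-free bounds under decaying correlations. Wei (2026) proves a bound of order $\alpha\log(1/\alpha)$ under arbitrary Gaussian dependence, including for chi-square tests. To retain level $\alpha$ under unrestricted dependence, Benjamini and Yekutieli (2001) divide it by a factor of order $\log p$.

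We show that the all-pairs problem has a structure that makes dependence assumptions unnecessary over a wide range. The covariances between null statistics are fourth-order moments of the outcomes. Many of these can be large only if many pairwise associations are detectable. The procedure then discovers those associations, which moves its threshold to a region where the number of false discoveries concentrates. The resulting guarantee depends on the network only through the observed number of discoveries.

Section 2 defines the statistics and procedures. Section 3 states the main results, and Section 4 shows that their range is sharp. Section 5 extends FDR control to all networks, and Section 6 discusses limitations. The theorems are proved in Appendix A and the lemmas in Section S1.

## 2. Method

Limits are taken along an arbitrary sequence of models with $n,p\to\infty$. Put $\ell=\log(n\vee p)$. The letter $C$ denotes constants that do not depend on $n$. "With high probability" means with probability tending to one. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm.

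### 2.1. Quantile Contingency Statistics

We observe independent copies $(\boldsymbol X_k,\boldsymbol Y_k)$, $k\le n$, of $(\boldsymbol X,\boldsymbol Y)$, and test $\mathrm H_{0,ij}:Y_i\perp\!\!\!\perp Y_j\mid\boldsymbol X$. Fix $D\ge2$ and $0=\tau_0<\dots<\tau_D=1$. Let $\nu_s=\tau_s-\tau_{s-1}$ and $m=(D-1)^2$. Let $G$ be the survival function of $\chi^2_m$, with $G(t)=1$ for $t\le0$.

Let $\hat Q_{k,i,s}$, nondecreasing in $s$, estimate the $\tau_s$-quantile of $Y_i$ given $\boldsymbol X_k$, with $\hat Q_{k,i,0}=-\infty$ and $\hat Q_{k,i,D}=\infty$. Set $\hat L_{ki}=s$ when $\hat Q_{k,i,s-1}<Y_{ki}\le\hat Q_{k,i,s}$. Choose $\phi:\{1,\dots,D\}\to\mathbb R^{D-1}$ whose coordinates, together with the constant $1$, form an orthonormal basis of $L^2(\nu)$. Then

$$\phi(s)'\phi(t)=I(s=t)/\nu_s-1. \tag{1}$$

Define

$$\hat Z_{ij}=n^{-1/2}\sum_k\phi(\hat L_{ki})\otimes\phi(\hat L_{kj}),\qquad S_{ij}=\|\hat Z_{ij}\|^2,\qquad \hat M_i=n^{-1/2}\sum_k\phi(\hat L_{ki}).$$

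Let $O_{ij,st}$ count the $k$ with $(\hat L_{ki},\hat L_{kj})=(s,t)$. By Parseval's identity, the SQUAC statistic is

$$T_{ij}=\sum_{s,t}\frac{(O_{ij,st}-n\nu_s\nu_t)^2}{n\nu_s\nu_t}=S_{ij}+\|\hat M_i\|^2+\|\hat M_j\|^2 .$$

We state the results for $S_{ij}$. They all hold for $T_{ij}$ when $\max_i\|\hat M_i\|=o_p(1)$. This covers linear quantile regression with an intercept and $p_x=o(\sqrt n)$ covariates, provided the fitted quantiles do not cross with high probability. In that case every marginal count is within $2p_x$ of $n\nu_s$ (Koenker, 2005, Theorem 2.2).

### 2.2. False Discovery Rate Control Procedures

Let $q=p(p-1)/2$, let $\mathbb H_0$ be the set of null pairs, and put $\pi_0=|\mathbb H_0|/q$. Given a nondecreasing function $h$ with $0<h(r)\le r$, define $t(r)$ by

$$qG\{t(r)\}=\alpha h(r),\qquad r=1,\dots,q. \tag{2}$$

The step-up procedure finds the largest $r$ such that at least $r$ statistics exceed $t(r)$, and rejects those hypotheses. By maximality there are exactly $r$ of them. If there is no such $r$, it rejects nothing and the FDP is zero.

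The choice $h(r)=r$ is the procedure of Benjamini and Hochberg (1995). Denote its number of rejections by $R$ and its threshold by $\hat t=t(R)$. With $V(t)=\sum_{e\in\mathbb H_0}I(S_e>t)$,

$$\mathrm{FDP}=\alpha\,\frac{V(\hat t)}{qG(\hat t)}\quad\text{when }R\ge1,\qquad \mathrm{FDR}=\mathsf E(\mathrm{FDP}). \tag{3}$$

Xie and Li cap the threshold at a value $t_p$ with $qG(t_p)=O(1)$. Their procedure therefore agrees with BH once $R$ exceeds a constant.

## 3. Asymptotic Properties

Fix $\alpha\in(0,1)$. We use the following conditions, in which $\delta=\delta_n$ is deterministic.

**C1.** Each conditional distribution function $F_i(\cdot\mid\boldsymbol X)$ of $Y_i$ is continuous.

**C2.** The estimates $\hat Q_{k,i,s}$ for outcome $i$ depend only on $(\boldsymbol X_l,Y_{li})_{l\le n}$. With high probability, $\max_{k,i,s}|F_i(\hat Q_{k,i,s}\mid\boldsymbol X_k)-\tau_s|\le\delta$.

**C3.** $\delta\ge(\ell/n)^{1/2}$, $\delta\ell^2\to0$ and $n\ell\delta^4\to0$.

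These conditions concern marginal distributions and their estimation. By a union bound, Conditions C1–C2 of Xie and Li imply ours with $\delta=C(\ell/n)^{1/2}$. Condition C3 then reads $\log p=o(n^{1/5})$. When $p$ is polynomial in $n$, accuracy $o\{(n\log n)^{-1/4}\}$ is enough. Any penalized or nonparametric estimator with that accuracy may be used, without sample splitting.

The variable $U_i=F_i(Y_i\mid\boldsymbol X)$ is uniform and independent of $\boldsymbol X$. Set $L_i=s$ when $U_i\in(\tau_{s-1},\tau_s]$, and write $\phi_i=\phi(L_i)$. The quantile association of a pair is $g_{ij}=\|\mathsf E\phi_i\phi_j'\|$. In the notation of Xie and Li, $g_{ij}^2=\sum_{s,t}\gamma_{ij,st}^2$. Define the graph of *detectable* edges, its size and its density by

$$\mathbb B=\{(i,j):i<j,\ g_{ij}>M\delta\},\qquad c_p=|\mathbb B|,\qquad\sigma=(p+2c_p)/p^2 .$$

Here $M$ is the constant of Lemma 1, which depends only on $\nu$. Any number of other pairs may be dependent.

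For null pairs $e=(a,b)$ and $f=(c,d)$, put

$$\psi_e=\phi_a\otimes\phi_b,\qquad A_{ef}=\mathsf E\psi_e\psi_f',\qquad\rho_{ef}=\|A_{ef}\|_{\rm op}.$$

Since $L_a$ and $L_b$ are independent, $\mathsf E\psi_e=0$ and $A_{ee}=I_m$. Say that a graph *matches* $e$ and $f$ if, possibly after exchanging $c$ and $d$, the vertex $a$ is equal or adjacent to $c$, and $b$ is equal or adjacent to $d$. A graph of average degree $\bar d$ matches at most $p^2(1+\bar d)^2$ ordered pairs $(e,f)$. For $\mathbb B$ this bound is $\sigma^2p^4$.

The next condition is used only in the second parts of Theorems 1 and 2.

**C4.** There is a graph of average degree $\bar d$ such that $\rho_{ef}\le C\delta$ for all null pairs $e,f$ that it does not match.

If $e$ and $f$ are unmatched, an endpoint of one is neither equal nor adjacent to either endpoint of the other. Hence the true network satisfies C4, with $\rho_{ef}=0$, under the joint independence used by Xie and Li.

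**Theorem 1.** *Assume C1–C3. Then $\sup_{0\le t\le9\ell}V(t)/\{qG(t)\}=O_p(1)$. Moreover,*

$$\sup_{0\le t\le t_n}\Big|\frac{V(t)}{qG(t)}-\pi_0\Big|\to0\quad\text{in probability}$$

*in each of the following cases:*

*(i) $D\ge3$, $\sigma\to0$ and $G(t_n)\ge\sigma^{1+o(1)}$;*

*(ii) C4 holds and $qG(t_n)/(1+\bar d)^2\to\infty$.*

Our main result follows from this.

**Theorem 2.** *Assume C1–C3.*

*(i) Let $D\ge3$. For every positive sequence $\epsilon_n\to0$,*

$$\mathsf E\Big[\,|\mathrm{FDP}-\alpha\pi_0|\;I\big(p^{1-\epsilon_n}\le R\le\epsilon_nq\big)\Big]\to0. \tag{4}$$

*If $c_p\ge p^{1-o(1)}$ and $c_p=o(p^2)$, the indicator can be dropped. Then $\mathrm{FDP}-\alpha\pi_0\to0$ in probability and $\mathrm{FDR}-\alpha\pi_0\to0$.*

*(ii) Let $D\ge2$, assume C4, and let $r_n/(1+\bar d)^2\to\infty$. Then $\mathsf E[|\mathrm{FDP}-\alpha\pi_0|I(R\ge r_n)]\to0$.*

Part (i) permits hubs, duplicated variables, dense weak associations and arbitrary higher-order dependence. Part (ii), with $r_n$ the number of strong edges, gives a corrected form of Xie and Li's theorem in which the average degree replaces the maximum degree.

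**Corollary 1.** *Assume C1–C3, and let $(U_1,\dots,U_p)$ have a Gaussian copula with an arbitrary correlation matrix. Then, for $D\ge2$, (4) holds with $p^{1-\epsilon_n}$ replaced by any $r_n\to\infty$.*

Two new facts drive Theorem 1(i). First, the fraction of pairs $(e,f)$ with $\rho_{ef}>x$ is $O(\sigma/x^2)$ for $x\ge C\sqrt\delta$ (Lemma 2). At a threshold with $G(t)\asymp\sigma$, this bounds the relative variance of $V(t)$ but does not make it small. Second, when $D\ge3$, unmatched tables can be almost perfectly correlated only in directions near finitely many proper subspaces (Lemma 3). Discarding those directions gains a power of $G(t)$ in the variance and yields a lower bound on $V(t)$. The stopping argument of Wei (2026) then turns this lower bound into a matching upper bound.

## 4. Sharpness

**Theorem 3.** *Take $D=3$, no covariates and sample tertiles.*

*(a) For every $\beta\in(0,1)$ there are models satisfying C1–C3, with $p\asymp n$ and maximum degree one, in which $\mathsf P(p^\beta\le R\le p)\to1$ and $\pi_0\to1$, but the FDP does not converge in probability to $\alpha$. These models also satisfy Conditions C1–C4 of Xie and Li.*

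*(b) For every integer $J\ge2$ there are models satisfying C1–C3, with $p\asymp n$, in which $\pi_0\to1-1/J$ and $\liminf\mathsf P(p\le R\le q/J,\ \mathrm{FDP}=0)>0$.*

Thus neither occurrence of $\epsilon_n$ in (4) can be replaced by a positive constant. Part (a) is also a counterexample to Theorem 3 of Xie and Li as stated.

## 5. Extension to Arbitrary Networks

To cover every value of $R$, choose $\epsilon_n\to0$ with $1/\log p\le\epsilon_n\le1$, and use (2) with

$$h(r)=\begin{cases}\epsilon_nr,& r<p^{1-\epsilon_n},\\[2pt] \max\{\min(r,\epsilon_nq),\ r^2/(2q)\},& r\ge p^{1-\epsilon_n}.\end{cases} \tag{5}$$

The quadratic part is a shape function in the sense of Blanchard and Roquain (2008). We mark quantities for this procedure with a star.

Since $h(r)\le r$, with equality for $p^{1-\epsilon_n}\le r\le\epsilon_nq$, the procedure returns exactly the BH network whenever $R$ lies in that range. Since $h(r)\ge r/\log p$, it always rejects at least as much as the Benjamini–Yekutieli procedure.

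**Theorem 4.** *Under C1–C3 and $D\ge3$, $\limsup(\mathrm{FDR}^*-\alpha\pi_0)\le0$. If also $c_p=o(p^2)$, then $\mathrm{FDP}^*\le\alpha\pi_0+o_p(1)$.*

## 6. Discussion

Xie and Li recommend $D=3$, which is the smallest value covered by Theorem 2(i). The restriction $D\ge3$ enters only through Lemma 3. We have kept $D$ fixed. Their Condition C3 allows it to grow slowly, although a constant lower bound on the cell probabilities, as in their Condition C4, keeps it bounded.

All our guarantees are asymptotic. The examples in Theorem 3 show that the FDP need not converge to $\alpha\pi_0$ outside the range in (4). They do not show that the FDR of unmodified BH exceeds $\alpha$ there, and we do not settle that question.

## Appendix A. Proofs of the Theorems

We may assume $\mathbb H_0\ne\emptyset$. The hazard rate of $\chi^2_m$ at $t>0$ is at most $C(1+t^{-1/2})$. Hence, for all real $t,w$,

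$$|\log G(t+w)-\log G(t)|\le C(|w|^{1/2}+|w|). \tag{A.1}$$

Also, $-\log G(t)\sim t/2$ as $t\to\infty$.

Define $Z_{ij}$ like $\hat Z_{ij}$, using the true labels $L_{ki}$. Let $Z=(Z_e)_{e\in\mathbb H_0}$, and let $\xi=(\xi_e)_{e\in\mathbb H_0}$ be centered Gaussian with the same covariance. For $x=(x_e)_{e\in\mathbb H_0}$, $t\in\mathbb R$ and $K\ge1$, put

$$N_x(t)=\sum_eI(\|x_e\|^2>t),\quad W_x(t)=\frac{N_x(t)}{qG(t)},\quad\widetilde W_x(t)=\frac{\sum_e\chi\{K(\|x_e\|^2-t)\}}{qG(t)},$$

where $\chi$ is the logistic distribution function. Write $o_K(1)$ for deterministic quantities that tend to zero as $K\to\infty$, uniformly in $n$. By the definitions, (A.1) and dominated convergence,

$$\widetilde W_x(t)=\int W_x(t+\tfrac wK)\frac{G(t+w/K)}{G(t)}\,d\chi(w),\qquad\sup_t\int\Big|\frac{G(t+w/K)}{G(t)}-1\Big|\,d\chi(w)=o_K(1), \tag{A.2}$$

$$\chi(\sqrt K)\,N_x(t+K^{-1/2})\le qG(t)\widetilde W_x(t). \tag{A.3}$$

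The following five lemmas assume C1–C3.

**Lemma 1.** *(a) $\max_{e\in\mathbb H_0}|S_e-\|Z_e\|^2|=o_p(1)$.*

*(b) For a constant $M$ depending only on $\nu$, with high probability $G(S_e)\le p^{-4}$ for all $e\in\mathbb B$.*

By (b), both procedures reject all of $\mathbb B$ with high probability.

**Lemma 2.** *With $e,f$ ranging over $\mathbb H_0$:*

*(a) $q^{-2}\sum_{e,f}\rho_{ef}^2\le C(\sigma+\delta^2)$.*

*(b) There is a constant $C_0$ such that $q^{-2}\sum_{e,f}I(\rho_{ef}>x)\le C\sigma/x^2$ for all $x\ge C_0\sqrt\delta$.*

**Lemma 3.** *Let $D\ge3$. There is a finite union $\mathcal N$ of proper subspaces of $\mathbb R^m$, depending only on $\nu$, with the following property. For every compact set $\Theta$ of unit vectors disjoint from $\mathcal N$, there is $\varepsilon\in(0,1)$ such that, for large $n$, $\|A_{ef}'\theta\|\le1-\varepsilon$ for all $\theta\in\Theta$ and all null $e,f$ not matched by $\mathbb B$.*

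**Lemma 4.** *(a) $\sup_tW_\xi(t)=O_p(1)$.*

*(b) In both cases of Theorem 1, $\sup_{t\le t_n}|W_\xi(t)-\pi_0|=o_p(1)$.*

**Lemma 5.** *Fix $K\ge1$ and $\lambda>1$. Let $\mathcal T\subset[0,C\ell]$ have $O(\ell)$ points, and let $0\le a_-<a_+$ be deterministic, possibly depending on $n$. Then*

$$\mathsf P\{a_-/\lambda<\widetilde W_Z(t)<\lambda a_+\ \ \forall t\in\mathcal T\}\ \ge\ \mathsf P\{a_-\le\widetilde W_\xi(t)\le a_+\ \ \forall t\in\mathcal T\}-o(1).$$

*Proof of Theorem 1.* For a large fixed $K$, (A.2) and Lemma 4(a) give $\sup_t\widetilde W_\xi(t)=O_p(1)$. Apply Lemma 5 to the integers in $[0,10\ell]$, and use $W_Z\le2\widetilde W_Z$. Monotonicity of $N_Z$, (A.1) and Lemma 1(a) then give the first assertion.

In cases (i) and (ii) we have $t_n=O(\ell)$, and the hypotheses remain true when a constant is added to $t_n$. Fix a large $K$. By Lemma 4(b), with high probability $|W_\xi-\pi_0|\le1/K$ on $(-\infty,t_n+3]$. On this event (A.2) gives $|\widetilde W_\xi-\pi_0|\le o_K(1)$ on $[0,t_n+2]$. Here the part of the integral with $w>K$ is at most $W_\xi(t)\{1-\chi(K)\}$, because $N_\xi$ is nonincreasing.

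By Lemma 5 with $\lambda=1+1/K$, with high probability $|\widetilde W_Z(t)-\pi_0|\le o_K(1)$ at all multiples $t$ of $1/K$ in $[0,t_n+2]$. Then (A.3), (A.1) and monotonicity give $W_Z\le\pi_0+o_K(1)\le2$ on $(-\infty,t_n+2]$. For arguments below $K^{-1/2}$, this uses $N_Z\le\pi_0q$.

Next split the integral in (A.2) at $w=-\sqrt K$. At the grid points we obtain

$$\widetilde W_Z(t)\le\frac{N_Z(t-K^{-1/2})}{qG(t)}+o_K(1).$$

Hence $W_Z\ge\pi_0-o_K(1)$ on $[0,t_n+1]$. Since $K$ is arbitrary, $\sup_{t\le t_n+1}|W_Z(t)-\pi_0|=o_p(1)$. Lemma 1(a) and (A.1) allow us to replace $N_Z$ by $V$ on $[0,t_n]$. □

*Proof of Theorem 2.* Part (ii) follows from (3) and Theorem 1(ii), with $qG(t_n)=\alpha r_n$. Indices with $r_n>q$ contribute nothing.

For part (i), first suppose $c_p=o(p^2)$, so that $\sigma\to0$. Define $t_n$ by $qG(t_n)=\alpha(p^{1-\epsilon_n}\vee c_p)$. If $c_p\ge p$, then $G(t_n)\ge2\alpha\sigma/3$. Otherwise $\sigma\le3/p$ and $G(t_n)\ge2\alpha(\sigma/3)^{1+\epsilon_n}$. So Theorem 1(i) applies, and the BH thresholds satisfy

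$$\max_{p^{1-\epsilon_n}\vee c_p\le r\le q}\big|V\{t(r)\}/r-\alpha\pi_0\big|=o_p(1). \tag{A.4}$$

Since $R\ge c_p$ with high probability and the FDP is bounded, both assertions follow in this case.

In general, this argument proves (4) along the indices with $c_p\le\epsilon_nq$. Along the other indices, $\mathsf P(R\le\epsilon_nq)\to0$. □

*Proof of Corollary 1.* Let $\Sigma$ be the correlation matrix. The covariance of $I(U_i\le\tau_1)$ and $I(U_j\le\tau_1)$ has absolute value at most $g_{ij}$. As a function of $\Sigma_{ij}$ it is strictly increasing, vanishes at zero and has positive derivative there. Thus $|\Sigma_{ij}|\le Cg_{ij}$.

If $\mathbb B$ does not match $e$ and $f$, some endpoint is distinct from the others and has correlation at most $C\delta$ in absolute value with each of them. Setting these correlations to zero makes $A_{ef}$ vanish. The distribution functions of two standardized Gaussian vectors with correlations $\Sigma,\Sigma^0$ differ by at most $(2\pi)^{-1}\sum_{i<j}|\arcsin\Sigma_{ij}-\arcsin\Sigma^0_{ij}|$ (Li and Shao, 2002). Applying this to the at most four endpoints gives $\rho_{ef}\le C\delta$. So C4 holds with $\bar d=2c_p/p$.

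As before, we may assume $c_p\le\epsilon_nq$. Then $(1+\bar d)^2\le2+4\epsilon_nc_p=o(r_n\vee c_p)$. Apply Theorem 2(ii) with $r_n\vee c_p$. □

*Proof of Theorem 3.* (a) We use the classical construction of pairwise independent variables from linear forms (see Joffe, 1974). Let $\omega$ be uniform on $\mathbb F_3^v$, where $v=\lceil\log_3n\rceil$. Choose a nonzero vector $a$ on each of the $p_1=(3^v-1)/2$ lines through the origin. Set $Y_a=(\langle a,\omega\rangle+E_a)/3$, where the inner product takes values in $\{0,1,2\}$ and the $E_a$ are independent uniforms on $(0,1)$. These outcomes are uniform and pairwise independent.

Add $\lceil(3p_1)^\beta\rceil$ further independent uniform variables, each recorded twice. The network consists of these duplicate pairs, all of which are detectable. For large $n$ we have $p^\beta\le c_p\le Cp^\beta$. Hoeffding's inequality gives the accuracy of sample tertiles required in both papers, with $\delta=C(\ell/n)^{1/2}$. The remaining conditions are immediate.

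With high probability, $R\ge c_p$ and $\mathrm{FDP}=1-c_p/R$. Comparison with (A.4) shows that $\mathsf P(R>p)\to0$.

Define $t_n^\circ$ by $qG(t_n^\circ)=\alpha c_p/(1-\alpha)$, so that $t_n^\circ\sim2(2-\beta)\log p$. Put $t_n=t_n^\circ-2K^{-1/2}$. Suppose that $\mathrm{FDP}\to\alpha$ in probability. Then $R/c_p\to1/(1-\alpha)$ in probability. Since the chi-square hazard rate tends to $1/2$, we get $\hat t-t_n^\circ\to0$ and $V(\hat t)/\{qG(t_n^\circ)\}\to1$ in probability. By Lemma 1(a), (A.1) and (A.3),

$$\widetilde W_Z(t_n)\ge1-o_K(1)\quad\text{with high probability}. \tag{A.5}$$

For two of the first $p_1$ outcomes, the coordinates of $\psi_{ab}$ are an orthonormal basis of the real functions spanned by the four characters indexed by $\pm a\pm b$. Hence $\xi$ can be realized so that

$$\|\xi_{ab}\|^2=\zeta_{a+b}+\zeta_{a-b},$$

where the $\zeta$'s are independent $\chi^2_2$ variables indexed by lines. Let $\mathcal G$ be the event that all of them are at most $z=2\log p+2\log\log p$. Then $\mathsf P(\mathcal G^c)\le1/\log p$.

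Given $\|\xi_{ab}\|^2=s$, the first summand is uniform on $[0,s]$. So both summands are at most $z$ with conditional probability at most $(2z/s-1)_+$. Only $o(q)$ pairs involve the added outcomes. Thus, for each fixed $w$,

$$\limsup\mathsf E\{W_\xi(t_n+w)I_{\mathcal G}\}\le\beta':=\beta/(2-\beta)<1.$$

Choose $\lambda>1$ with $\lambda^3\beta'<1$. Since $\mathsf EW_\xi\le1$, (A.2) and dominated convergence give $\limsup\mathsf E\{\widetilde W_\xi(t_n)I_{\mathcal G}\}\le\lambda\beta'$ for large $K$. Markov's inequality and Lemma 5 now give

$$\liminf\mathsf P\{\widetilde W_Z(t_n)<\lambda^3\beta'\}\ge1-1/\lambda>0.$$

This contradicts (A.5) when $K$ is large.

(b) Take $J$ independent uniform variables and record each $n$ times. Then $p\le c_p\le q/J$ for large $n$, and $\pi_0\to1-1/J$. There are only $\binom J2$ distinct null statistics. By Lemma 1(a) and the central limit theorem, they converge to independent $\chi^2_4$ variables. With probability tending to $(1-\alpha)^{\binom J2}$, all their p-values exceed $\alpha$ and all true edges are rejected. On that event $R=c_p$ and $\mathrm{FDP}=0$. □

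*Proof of Theorem 4.* On $\{1\le R^*<p^{1-\epsilon_n}\}$ the threshold is at most $9\ell$ for large $n$. The first assertion of Theorem 1 gives $\mathrm{FDP}^*\le\alpha\epsilon_nO_p(1)=o_p(1)$ on this event.

Suppose $c_p=o(p^2)$. With high probability $R^*\ge c_p$, and the thresholds from (5) are at least those of BH. So (A.4) gives $\mathrm{FDP}^*\le\alpha\pi_0+o_p(1)$ on $\{R^*\ge p^{1-\epsilon_n}\}$. Both assertions follow in this case.

Passing to subsequences, it remains to treat $c_p\ge sq$ for a constant $s>0$. With high probability $x=R^*/q\ge s$, and then $h(R^*)=qx^2/2$ for large $n$. A rejected pair satisfies $G(S_e)<\alpha x^2/2$. Therefore

$$\mathrm{FDP}^*\le\frac1q\sum_{e\in\mathbb H_0}\Psi\{G(S_e)\},\qquad\Psi(u)=\min\Big\{\frac1s,\sqrt{\frac\alpha{2u}}\Big\}I(u<\alpha/2).$$

All null $Z_e$ have the same law. By the central limit theorem and Lemma 1(a), $G(S_e)$ converges in law to the uniform distribution, uniformly in $e\in\mathbb H_0$. The function $\Psi$ is bounded and almost everywhere continuous, and $\int_0^1\Psi\le\alpha$. Hence $\mathrm{FDR}^*\le\alpha\pi_0+o(1)$. □

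## References

Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th ed. Wiley.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

Cai, T. T. and Liu, W. (2016). Large-scale multiple testing of correlations. *J. Amer. Statist. Assoc.* 111, 229–240.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

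Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2, 161–162.

Koenker, R. (2005). *Quantile Regression*. Cambridge University Press.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Li, W. V. and Shao, Q.-M. (2002). A normal comparison inequality and its applications. *Probab. Theory Related Fields* 122, 494–508.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41, 2948–2978.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* 42, 2003–2025.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

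Petersen, L. and Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. *J. Mach. Learn. Res.* 22. arXiv:2003.13126.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Xie, J. and Li, R. (2018). False discovery rate control for high dimensional networks of quantile associations conditioning on covariates. *J. R. Stat. Soc. B* 80, 1015–1034. arXiv:1609.04778.

## Supplementary Materials

### S1. Proofs of the Lemmas

Put $B=1/\min_s\nu_s$, so that $\|\phi\|^2\le B$.

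*Proof of Lemma 1.* The conditioning argument follows Shah and Peters (2020); see also Petersen and Hansen (2021). Let $r_{ki}=\phi(\hat L_{ki})-\phi(L_{ki})$, and let $J_{ki}$ indicate that $U_{ki}$ is within $\delta$ of some $\tau_s$. On the event in C2, $\|r_{ki}\|\le CJ_{ki}$.

We have $\mathsf EJ_{ki}\le C\delta$, and $\mathsf EJ_{ki}J_{kj}\le C\delta^2$ for null pairs. Since $n\delta^2\ge\ell$, the Chernoff, Hoeffding and union bounds show that, with high probability,

$$\max_i\sum_kJ_{ki}\le Cn\delta,\qquad\max_{(i,j)\in\mathbb H_0}\sum_kJ_{ki}J_{kj}\le Cn\delta^2,\qquad\max_{i<j}\|Z_{ij}-\mathsf EZ_{ij}\|\le C\sqrt\ell .$$

These constants depend only on $\nu$. Now write

$$\hat Z_{ij}-Z_{ij}=n^{-1/2}\sum_k\{r_{ki}\otimes\phi(L_{kj})+\phi(L_{ki})\otimes r_{kj}+r_{ki}\otimes r_{kj}\}.$$

For a null pair, condition on $(\boldsymbol X_k,Y_{ki})_{k\le n}$. The $r_{ki}$ are then fixed, while the $\phi(L_{kj})$ are independent, centered and bounded. By Hoeffding's inequality,

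$$\Big\|\sum_kr_{ki}\otimes\phi(L_{kj})\Big\|^2\le C\ell\sum_k\|r_{ki}\|^2$$

except with probability $Cp^{-3}$. The second term is treated symmetrically. So, with high probability,

$$\max_{e\in\mathbb H_0}\|\hat Z_e-Z_e\|\le C(\sqrt{\delta\ell}+\sqrt n\,\delta^2)=o(\ell^{-1/2}).$$

Together with $\|Z_e\|\le C\sqrt\ell$, this proves (a).

For every pair, the same decomposition gives $\|\hat Z_e-Z_e\|\le C\sqrt n\,\delta$. Since $\|\mathsf EZ_e\|=\sqrt n\,g_e$, we get $\|\hat Z_e\|\ge\sqrt n(g_e-C\delta)$. With $M=C+3$, this gives $S_e\ge9\ell$ on $\mathbb B$, proving (b).

Both conclusions hold for $T_e$ if $\max_i\|\hat M_i\|=o_p(1)$. They are the only properties of the estimated statistics used in the proofs. □

*Proof of Lemma 2.* For any four indices, let $\kappa_{abcd}=\|\mathsf E\,\phi_a\otimes\phi_b\otimes\phi_c\otimes\phi_d\|$. This is symmetric in the indices, and $\rho_{ef}\le\kappa_{abcd}$.

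(a) Let $(\tilde\phi_i)_i$ be an independent copy of $(\phi_i)_i$, and put $K_i=\phi_i'\tilde\phi_i$. Then $|K_i|\le B$, $\mathsf EK_iK_j=g_{ij}^2\le D-1$, and $\mathsf EK_aK_bK_cK_d=\kappa_{abcd}^2$. Hence

$$\sum_{a,b,c,d}\kappa_{abcd}^2=\mathsf E\Big(\sum_iK_i\Big)^4\le B^2p^2\sum_{i,j}g_{ij}^2\le Cp^4(\sigma+\delta^2).$$

(b) Fix $a,b,c$ and let $\mathcal S=\{d:\kappa_{abcd}>x\}$. Suppose $\mathcal I\subset\mathcal S$ contains no edge of $\mathbb B$. The covariance matrix of $(\phi_d)_{d\in\mathcal I}$ has operator norm at most $1+M\delta|\mathcal I|$. Therefore every square-integrable scalar $F$ satisfies

$$\sum_{d\in\mathcal I}\|\mathsf EF\phi_d\|^2\le(1+M\delta|\mathcal I|)\,\mathsf EF^2.$$

Summing over the coordinates $F$ of $\phi_a\otimes\phi_b\otimes\phi_c$ gives $|\mathcal I|x^2\le B^3(1+M\delta|\mathcal I|)$. If $x^2\ge2B^3M\delta$, it follows that $|\mathcal I|\le2B^3/x^2$.

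Let $\Delta_d$ be one plus the degree of $d$ in $\mathbb B$. By the Caro–Wei bound (Alon and Spencer, 2016), every graph has an independent set of size at least $\sum_v1/(1+\deg v)$. Applied to the subgraph induced on $\mathcal S$, this gives $\sum_{d\in\mathcal S}1/\Delta_d\le2B^3/x^2$.

Finally, use $1\le(\Delta_a/\Delta_d+\Delta_d/\Delta_a)/2$ and the symmetry of $\kappa$:

$$\sum_{a,b,c,d}I(\kappa_{abcd}>x)\le\sum_{a,b,c}\Delta_a\sum_d\frac{I(\kappa_{abcd}>x)}{\Delta_d}\le\frac{2B^3}{x^2}p^2\sum_a\Delta_a=\frac{2B^3}{x^2}\sigma p^4.\qquad\square$$

*Proof of Lemma 3.* For a cell $x=(s,t)$, let $v_x=\phi(s)\otimes\phi(t)$. Up to scaling, the only linear relation among the $\phi(s)$ is $\sum_s\nu_s\phi(s)=0$. As $D\ge3$, no two of them are parallel, so the $v_x$ are distinct.

Consider permutations $\pi$ of the cells that preserve $\nu\otimes\nu$. Call $\pi$ *trivial* if it only relabels rows and columns and possibly transposes the table. Define the subspace

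$$E_\pi=\{\theta:\text{ there is }\vartheta\text{ with }\theta'v_{\pi(x)}=\vartheta'v_x\text{ for all }x\}.$$

We claim that $E_\pi=\mathbb R^m$ forces $\pi$ to be trivial. In that case $v_{\pi(x)}=Ov_x$ for some matrix $O$, and taking second moments under $\nu\otimes\nu$ gives $OO'=I_m$. So $\pi$ preserves the inner products $v_x'v_y$. By (1), such a product is negative exactly when $x$ and $y$ agree in one coordinate and differ in the other. A set of $D$ cells with this property for every pair is a row or a column. Hence $\pi$ maps each row and column to a row or column. Since it preserves disjointness, it either preserves both families or exchanges them. This proves the claim.

Let $\mathcal N$ be the union of the $E_\pi$ for nontrivial $\pi$ and the hyperplanes $(v_x-v_y)^\perp$ for $x\ne y$. Consider any joint law of $(L_a,L_b,L_c,L_d)$ under which both $(L_a,L_b)$ and $(L_c,L_d)$ have law $\nu\otimes\nu$. For a unit vector $\theta$,

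$$\mathsf E\{\theta'\psi_e-(A_{ef}'\theta)'\psi_f\}^2=1-\|A_{ef}'\theta\|^2 .$$

Suppose this vanishes for some $\theta\notin\mathcal N$. The map $x\mapsto\theta'v_x$ is injective, so $(L_a,L_b)=\pi(L_c,L_d)$ almost surely for some map $\pi$. All cells have positive probability, so $\pi$ is a measure-preserving permutation. Moreover $\theta\in E_\pi$, so $\pi$ is trivial. Consequently

$$\Gamma:=\max(g_{ac}\wedge g_{bd},\ g_{ad}\wedge g_{bc})=\sqrt{D-1}>1.$$

The laws with $\Gamma\le1$ form a compact set. On its product with $\Theta$, the continuous function $\|A_{ef}'\theta\|$ is less than one, and hence at most some $1-\varepsilon$. Once $M\delta\le1$, all pairs not matched by $\mathbb B$ have $\Gamma\le1$. □

*Proof of Lemma 4.* The variables $\Lambda_e=-\log G(\|\xi_e\|^2)$ are standard exponential. For $y\ge0$, put

$$w(y)=\mathrm e^yq^{-1}\sum_eI(\Lambda_e>y).$$

Then $W_\xi(t)=w\{-\log G(t)\}$ almost surely. Let $y_n=-\log G(t_n)$.

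*Step 1: second moments.* We apply Chebyshev's inequality on a grid, as in Liu (2013). Let $\Theta$ be a set of unit vectors with uniform measure $\mu>0$. Put

$$\mathcal E_e=\{\Lambda_e>y,\ \xi_e/\|\xi_e\|\in\Theta\},\qquad w_\Theta(y)=\mathrm e^yq^{-1}\sum_eI_{\mathcal E_e}.$$

Then $\mathsf Ew_\Theta(y)=\mu\pi_0$ and $\mathsf{Var}\,w_\Theta(y)=q^{-2}\sum_{e,f}k_{ef}$, where $k_{ef}=\mathrm e^{2y}\mathsf P(\mathcal E_e\cap\mathcal E_f)-\mu^2$.

Gaussian hypercontractivity (Nelson, 1973) gives $\mathsf E F_1(\xi_e)F_2(\xi_f)\le\|F_1\|_{1+\rho_{ef}}\|F_2\|_{1+\rho_{ef}}$, with norms taken under the standard Gaussian measure. Together with the trivial bound, this yields

$$k_{ef}\le\min\big[\mathrm e^y,\ \exp\{2\rho_{ef}(y-\log\mu)\}-1\big]. \tag{S1}$$

In case (ii), take $\Theta$ to be the whole sphere. For $y\le y_n+1=O(\ell)$, C4 and (S1) give

$$\mathsf{Var}\,w(y)\le C\delta\ell+C(1+\bar d)^2\mathrm e^y/q.$$

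The sum over a grid of fixed mesh $\eta\le1$ is at most $C\{\delta\ell^2+(1+\bar d)^2\mathrm e^{y_n}/q\}\to0$. So $w-\pi_0\to0$ in probability, uniformly on the grid. Since $\mathrm e^{-y}w(y)$ is nonincreasing and $\eta$ is arbitrary, (b) follows in case (ii).

In case (i), take $\Theta$ and $\varepsilon$ as in Lemma 3. Write $\xi_f=A_{ef}'\xi_e+\xi^\circ$, where $\xi^\circ$ is Gaussian, independent of $\xi_e$, and has covariance at most $I_m$. Let $G(t)=\mathrm e^{-y}$, and suppose $e,f$ are not matched by $\mathbb B$. On $\mathcal E_e\cap\mathcal E_f$,

$$\sqrt t<(1-\varepsilon)\|\xi_e\|+\|\xi^\circ\|.$$

So either $\|\xi_e\|>(1+\varepsilon)\sqrt t$ or $\|\xi^\circ\|>\varepsilon^2\sqrt t$. For some $\gamma=\gamma(\varepsilon)\in(0,1)$, it follows that

$$\mathsf P(\mathcal E_e\cap\mathcal E_f)\le G\{(1+\varepsilon)^2t\}+G(t)G(\varepsilon^4t)\le C\mathrm e^{-(1+\gamma)y}. \tag{S2}$$

Put $\ell_\sigma=\log(1/\sigma)\le\ell$, and let $y\le(1+\gamma/2)\ell_\sigma$. The variance has three parts.

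- Pairs with $\rho_{ef}\le1/\ell_\sigma$ have $k_{ef}\le C\ell_\sigma\rho_{ef}$ by (S1). By Lemma 2(a) and Cauchy–Schwarz, they contribute at most $C\ell_\sigma(\sqrt\sigma+\delta)$.
- The other unmatched pairs contribute at most $C\sigma\ell_\sigma^2\mathrm e^{(1-\gamma)y}\le C\ell_\sigma^2\sigma^{\gamma/2}$, by (S2) and Lemma 2(b). That lemma applies because $\delta\ell_\sigma^2\to0$.
- The remaining matched pairs contribute at most $C\sigma^2\mathrm e^y\le C\sqrt\sigma$.

These bounds still tend to zero after summation over $O(\ell_\sigma)$ grid points. As before, $w_\Theta-\mu\pi_0\to0$ in probability, uniformly on $[0,(1+\gamma/4)\ell_\sigma]$.

Now $w\ge w_\Theta$ and $y_n\le(1+o(1))\ell_\sigma$. Since $\mathcal N$ has spherical measure zero, $\mu$ can be taken arbitrarily close to one. Thus, for every fixed $z\ge0$,

$$\inf_{0\le y\le y_n+z}w(y)\ge\pi_0-o_p(1). \tag{S3}$$

*Step 2: stopping.* This step is the argument of Wei (2026, Theorems 3.1 and 3.5), repeated because we need its intermediate inequality. Define

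$$H_y=\mathrm e^yq^{-1}\sum_e(\Lambda_e-y)_+=\int_0^\infty\mathrm e^{-z}w(y+z)\,dz .$$

The chi distribution has a log-concave survival function. Hence each $\Lambda_e$, and so each $H_y$, is an even convex function of $\xi$.

Let $\mathcal K$ be a symmetric convex Borel set. Given $\xi_e=r\theta$, the vector $\xi$ is a centered Gaussian vector, whose law does not depend on $r$, shifted by $r$ times a fixed vector. By Anderson's (1955) theorem, its probability of lying in $\mathcal K$ is nonincreasing in $r\ge0$. Averaging over the uniform direction $\theta$ shows that $P_e(y)=\mathsf P(\xi\in\mathcal K\mid\Lambda_e=y)$ is nonincreasing. Therefore

$$\mathsf E\{H_yI(\xi\in\mathcal K)\}=q^{-1}\sum_e\int_0^\infty P_e(y+z)\,z\mathrm e^{-z}\,dz$$

is nonincreasing in $y$.

Fix $a,\eta>0$ and an integer $J$. Let $j^*$ be the first $j\in\{0,\dots,J\}$ with $H_{j\eta}\ge a$, or $J$ if there is none. Each event $\{j^*\ge j\}$ is symmetric and convex in $\xi$. Summing the expected increments gives

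$$\mathsf EH_{j^*\eta}\le\mathsf EH_0=\pi_0. \tag{S4}$$

With $\eta=1$, this gives $\mathsf P(\sup_jH_j>a)\le1/a$. Since $w\le\mathrm e$ on $[0,1]$ and $w\le\mathrm e^2H_j$ on $[j+1,j+2]$, part (a) follows.

*Step 3: the upper bound in case (i).* Take $J=\lceil y_n/\eta\rceil$. By (S3) and the integral formula for $H_y$, we have $\min_{j\le J}H_{j\eta}\ge\pi_0-o_p(1)$. The deficit is at most one, so its mean tends to zero. For fixed $\eta'>0$, (S4) with $a=\pi_0+\eta'$ now gives

$$\pi_0\ge\pi_0+\eta'\,\mathsf P\Big(\max_{j\le J}H_{j\eta}\ge\pi_0+\eta'\Big)-o(1).$$

Hence $\max_{j\le J}|H_{j\eta}-\pi_0|=o_p(1)$. By monotonicity of $\mathrm e^{-y}w(y)$,

$$H_y-\mathrm e^{-\eta}H_{y+\eta}=\int_0^\eta\mathrm e^{-z}w(y+z)\,dz\ge\eta\,\mathrm e^{-\eta}w(y+\eta).$$

Using this at the grid points, together with $w(0)=\pi_0$, we obtain

$$\sup_{0\le y\le y_n}w(y)\le\pi_0\,\mathrm e^\eta(\mathrm e^\eta-1)/\eta+o_p(1).$$

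Letting $\eta\downarrow0$ and using (S3) completes the proof. □

*Proof of Lemma 5.* We apply Lindeberg's method to a smooth maximum, in the spirit of Chernozhukov et al. (2013). Let $k=\lceil\log^2\ell\rceil$ and

$$F(x)=\Bigg[1+\sum_{t\in\mathcal T}\Big\{\frac{\widetilde W_x(t)}{\sqrt\lambda\,a_+}\Big\}^k+\sum_{t\in\mathcal T}\Big\{\frac{a_-}{\sqrt\lambda\,\widetilde W_x(t)}\Big\}^k\Bigg]^{-1}.$$

If $a_-\le\widetilde W_x\le a_+$ on $\mathcal T$, then $F(x)\ge1-2|\mathcal T|\lambda^{-k/2}=1-o(1)$. If $\widetilde W_x$ leaves $(a_-/\lambda,\lambda a_+)$ somewhere on $\mathcal T$, then $F(x)\le\lambda^{-k/2}=o(1)$. It therefore suffices to show that $\mathsf EF(Z)-\mathsf EF(\xi)\to0$.

Call a positive function $u$ *$A$-regular* if its directional derivatives satisfy

$$|\partial_v^{\,i}u(x)|\le(A\max_e\|v_e\|)^i\,u(x),\qquad i=1,2,3,$$

for all $x,v$. Positive linear combinations preserve this property. By the chain rule, if $u$ is $A$-regular then $u^{\pm k}$ is $CkA$-regular.

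We have $|\chi^{(i)}|\le\chi(1-\chi)$ for $1\le i\le3$, and $1-\chi(z)\le\mathrm e^{-z}$. For $0\le t\le C\ell$, the latter gives

$$(1+\|x_e\|)^i\big[1-\chi\{K(\|x_e\|^2-t)\}\big]\le C\ell^{i/2}.$$

Thus each $x\mapsto\widetilde W_x(t)$ is $C\sqrt\ell$-regular, and $F$ is $Ck\sqrt\ell$-regular. Since $F\le1$,

$$|\partial_v^3F|\le Ck^3\ell^{3/2}\max_e\|v_e\|^3.$$

Let $Z^{(r)}$ be $r^{-1/2}$ times a sum of $r$ independent copies of $\psi=(\psi_e)_{e\in\mathbb H_0}$. Replace its summands $\psi/\sqrt r$, one at a time, by $(\psi^{(1)}+\psi^{(2)})/\sqrt{2r}$, using independent copies. The first two moments agree, and every block of either summand has norm at most $C/\sqrt r$. Taylor's theorem gives

$$|\mathsf EF(Z^{(r)})-\mathsf EF(Z^{(2r)})|\le Ck^3\ell^{3/2}r^{-1/2}.$$

Sum this over $r=n,2n,4n,\dots$, keeping $F$ and the law of $\psi$ fixed. By the central limit theorem, $Z^{(r)}$ converges in law to $\xi$. Hence, by C3,

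$$|\mathsf EF(Z)-\mathsf EF(\xi)|\le Ck^3\ell^{3/2}n^{-1/2}\le Ck^3\delta\ell\to0.\qquad\square$$
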